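\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}
\usepackage{hyperref}

\newcommand*{\OPT}{\ensuremath{\textsc{Opt}}\xspace}
\newcommand*{\PROBLEM}{\textsc{CloudScheduling}\xspace}
\newcommand*{\FILL}{\textsc{FastFill}\xspace}
\newcommand*{\BD}{\textsc{BatchedDispatch}\xspace}
\newcommand*{\eps}{\varepsilon}
\newcommand*{\rmax}{r_{\max}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{A Simple Analysis of Cost-efficient Scheduling\\ on Two Types of Cloud Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jobs with deadlines arrive online and have to be run on rented machines of two types.
One type has price $1$ per time unit.
The other has price $c\ge1$ and the larger setup time $s$.
Every job has slack at least $(1+\eps)s$ on some type, for a known $\eps\le 1$.
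M\"acker, Malatyali, Meyer auf der Heide and Riechers gave an $O(c/\eps+1/\eps^3)$-competitive algorithm for minimizing the rental cost, assuming $\eps\ge1/s$ and $\OPT=\Omega(c\cdot\rmax)$, where $\rmax$ is the last release time.

We give a one-page proof of a stronger bound.
A greedy algorithm pays at most $(c/\eps)(7\,\OPT+4\,\rmax)$ for every $0<\eps\le1$.
Under the same assumptions it is therefore $O(c/\eps)$-competitive, which matches their lower bound.
The same argument gives the ratio $O(c/\eps)$, again under these assumptions, for their own algorithm after a small repair to one of its cases.
\end{abstract}

\section{Introduction}
A cloud customer pays for a machine from the moment it is requested, but can use it only after it has booted.
When jobs have deadlines, this creates a conflict.
Collecting many jobs on one machine saves setups, while starting a machine for every job saves time.
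If several kinds of machines are on offer, the customer also has to decide which kind suits which job.

M\"acker, Malatyali, Meyer auf der Heide and Riechers~\cite{MMMR} modeled this situation with two machine types.
Their algorithm weighs the two types against each other by solving integer programs, and its analysis transforms an optimal schedule in several stages.
We show that neither is needed.
The competitiveness has to contain the price ratio as a factor anyway, so an algorithm can afford to ignore prices and send jobs to the type that runs them faster.
The analysis then reduces to counting processing volume.

\subsection{Problem Description}
We work with the problem \PROBLEM of~\cite{MMMR}.

\paragraph{Machine Environment}
Any number of machines of types $A$ and $B$ may be rented.
A machine of type $\tau$ that is opened at time $a$ is ready at time $a+s_\tau$.
From then on it runs one job at a time, until it is closed at some time $b\ge a+s_\tau$.
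It costs $c_\tau(b-a)$.
As in~\cite{MMMR}, we have $c_A=1$, $c_B=c\ge1$ and $0\le s_A\le s_B$.
We write $s=s_B>0$.

\paragraph{Job Characteristics}
The input is a finite nonempty set $J$ of jobs.
Job $j$ is revealed at its release time $r_j\ge0$, along with its deadline $d_j$ and its sizes $p_{j,A},p_{j,B}>0$.
It must run without interruption on one machine, within $[r_j,d_j]$, and this takes time $p_{j,\tau}$ on type $\tau$.
Its \emph{slack} on type $\tau$ is $\sigma_{j,\tau}=d_j-r_j-p_{j,\tau}$.
The instance has \emph{minimum slack} $\beta$ if $\max\{\sigma_{j,A},\sigma_{j,B}\}\ge\beta$ for all $j$.

\paragraph{Objective Function}
All deadlines must be met, and the total cost of the machines is to be minimized.
The optimal offline cost is denoted by \OPT.

\paragraph{Quality Measure}
We consider instances of minimum slack $\beta=(1+\eps)s$, where $0<\eps\le1$ is given to the algorithm.
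An online algorithm is \emph{$\rho$-competitive} if it pays at most $\rho\cdot\OPT$ on these instances.
The competitive ratios of~\cite{MMMR} are stated under the standing assumption
\begin{equation}\label{eq:assumption}
\OPT=\Omega(c\cdot\rmax),\qquad\text{where }\rmax=\max_{j\in J}r_j .
\end{equation}
We prove cost bounds that hold without~\eqref{eq:assumption}, and use it only to turn them into ratios.

\subsection{Related Work}
The closest work is~\cite{MMMR}, whose arXiv version we follow in all references to numbered statements.
Its main result, Theorem~3.8, says that an algorithm called \BD is $O(c/\eps+1/\eps^3)$-competitive for $1/s\le\eps\le1$, under~\eqref{eq:assumption}.
The proof takes seven lemmas.
They bring an optimal schedule into a normal form, discretize processing intervals with a technique of Chuzhoy et al.~\cite{CGKN}, move jobs away from their deadlines, and treat four classes of jobs.
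Lemma~2.2 of the same paper gives a lower bound of $\Omega(c/\eps)$ for deterministic online algorithms, for $1/s\le\eps\le1$ and $s_A=s_B$.
Closing the gap is left there as an open problem.
The problem is also treated in M\"acker's thesis~\cite{Maecker}.
We know of no later improvement or simplification.

For identical machines, Azar et al.~\cite{ABDJ} study the tradeoff between rental cost and maximum delay in the presence of setup times.
Saha~\cite{Saha} considers jobs with deadlines on machines that are billed in periods of fixed length.
For unit jobs in that model, Sun, Yang and Zhang~\cite{SYZ} obtain the ratio $6$, and $6(\lambda+1)$ if a machine takes time $\lambda$ to become ready.
Bidlingmaier~\cite{Bid} studies preemptive deadline scheduling with wake-up costs.
Part of that analysis charges a batch of jobs its volume plus one wake-up, much as we do.

Our ingredients are not new.
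The phases of length $\eps s/2$, with machines opened at the end of a phase, are taken from \BD.
The proof of Lemma~3.5 in~\cite{MMMR} already moves certain jobs to their faster type at a loss of $O(c/\eps)$.
Paying for a setup with accumulated work goes back at least to~\cite{ABDJ}.
Filling a bin until its load passes a threshold is the \textsc{NextFit} rule of bin covering~\cite{AJKL}.
What we add is the observation that choosing the faster type can be made the general rule, and that nothing about the structure of an optimal schedule is then needed.

\subsection{Our Results}
We present an online algorithm, \FILL, that uses $O(1)$ arithmetic operations per job and pays at most $(c/\eps)(7\,\OPT+4\,\rmax)$ (Theorem~\ref{th:main}).
Under~\eqref{eq:assumption}, and even under the weaker assumption $\OPT=\Omega(\rmax)$, it is $O(c/\eps)$-competitive.
This contains the upper bound of~\cite{MMMR} and removes its term $1/\eps^3$.
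By the lower bound quoted above, the dependence on $c$ and $\eps$ is optimal for deterministic algorithms when $1/s\le\eps\le1$.
The complete proof is in Sections~\ref{sec:pre} and~\ref{sec:fill} and uses no outside result.

Section~\ref{sec:bd} is for the reader who wants the theorem for \BD itself.
The same lemmas show that it is $O(c/\eps)$-competitive under~\eqref{eq:assumption} (Theorem~\ref{th:bd}).
This requires one change to its description: when $s_A<\eps s/2$, the original can ask for a job to start in the past.

\section{Preliminaries}\label{sec:pre}
Put $\Delta=\eps s/2$ and $p_j=\min\{p_{j,A},p_{j,B}\}$.
The \emph{faster type} of $j$ is the one attaining this minimum, with ties broken in favor of $A$.
The slack of a job is largest on its faster type, so the slack condition reads
\begin{equation}\label{eq:slack}
r_j+2\Delta+p_j\le d_j-s\qquad\text{for all }j\in J .
\end{equation}
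For $N\subseteq J$, let $p(N)=\sum_{j\in N}p_j$ and $p_A(N)=\sum_{j\in N}p_{j,A}$.
The next lemma is all that we need to know about the optimum.

\begin{lemma}\label{le:opt}
We have $p(J)\le\OPT$. If $\OPT<\Delta$, then also $s_A+p_A(J)\le\OPT$.
\end{lemma}

\begin{proof}
Job $j$ occupies a machine of price at least $1$ for time at least $p_j$.
This gives the first claim.
A machine of type $B$ costs at least $cs>\Delta$.
So if $\OPT<\Delta$, an optimal schedule runs all jobs on type $A$, and it pays for at least one setup.
\end{proof}

\section{An $O(c/\eps)$-competitive Algorithm}

\subsection{The \FILL Algorithm}\label{sec:fill}
For $i\ge1$, the $i$-th \emph{batch} $N_i$ consists of the jobs released in $[(i-1)\Delta,i\Delta)$.
It is known at time $i\Delta$, when the algorithm of Figure~\ref{fig:fill} schedules it.
The \emph{load} of a machine is the total size of its jobs on its type.

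\begin{figure}[ht]
\rule{\textwidth}{0.4pt}
\textsc{Pack}$(N)$, for a nonempty set $N$ of jobs:
\begin{enumerate}
\item If $p_A(N)\le\Delta$, put all of $N$ on one machine of type $A$.
\item Otherwise, give each job to its faster type.
For each type, append its jobs in any order to one machine until the load exceeds $\Delta$, then continue with a new machine, and so on.
\end{enumerate}
\FILL$(\eps)$: At time $i\Delta$, if $N_i\neq\emptyset$, open the machines of \textsc{Pack}$(N_i)$.
After its setup, each machine runs its jobs back to back and is then closed.

\rule{\textwidth}{0.4pt}
\caption{The algorithm \FILL.}
\label{fig:fill}
\end{figure}

The \emph{cost} of \textsc{Pack}$(N)$ is the sum of $c_\tau(s_\tau+\text{load})$ over its machines.
We first show that the packing leaves time for the setups, and then bound its cost.

\begin{lemma}\label{le:time}
Let $\emptyset\ne N\subseteq N_i$.
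If the machines of \textsc{Pack}$(N)$ run their jobs back to back from time $i\Delta$, then every job $j\in N$ is finished by $d_j-s$.
\end{lemma}

\begin{proof}
In Step~1 the whole load is at most $\Delta$.
In Step~2 the load ahead of $j$ is at most $\Delta$, and $j$ itself takes time $p_j$.
In both cases $j$ is finished by $i\Delta+\Delta+p_j\le r_j+2\Delta+p_j$.
Now apply~\eqref{eq:slack}.
\end{proof}

\begin{lemma}\label{le:cost}
For $\emptyset\neq N\subseteq J$, the cost of \textsc{Pack}$(N)$ is at most
\[
\frac{c}{\eps}\bigl(3\,p(N)+4\min\{\Delta,\OPT\}\bigr).
\]
\end{lemma}

\begin{proof}
If $\OPT<\Delta$, then Lemma~\ref{le:opt} shows that Step~1 applies and costs $s_A+p_A(N)\le\OPT$.

Now let $\OPT\ge\Delta$, and recall that $s=2\Delta/\eps$.
Step~1 costs at most $s+\Delta\le2s=4\Delta/\eps$.
In Step~2 the loads sum to $p(N)$, and all machines except the last of each type have load above $\Delta$.
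Hence there are at most $p(N)/\Delta+2$ machines, and the cost is at most
\[
c\,p(N)+cs\Bigl(\frac{p(N)}{\Delta}+2\Bigr)\le\frac{c}{\eps}\bigl(3\,p(N)+4\Delta\bigr).\qedhere
\]
\end{proof}

\begin{theorem}\label{th:main}
Let $0<\eps\le1$.
On every instance of minimum slack $(1+\eps)s$, \FILL meets all deadlines and pays at most
\[
\frac{c}{\eps}\bigl(7\,\OPT+4\,\rmax\bigr).
\]
In particular, it is $O(c/\eps)$-competitive if $\OPT=\Omega(\rmax)$, and hence under~\eqref{eq:assumption}.
\end{theorem}

\begin{proof}
A setup delays the jobs of its machine by at most $s$, so all deadlines are met by Lemma~\ref{le:time}.
The number $K$ of nonempty batches is at most $\rmax/\Delta+1$, which gives
\begin{equation}\label{eq:count}
K\cdot\min\{\Delta,\OPT\}\le\rmax+\OPT .
\end{equation}
Sum Lemma~\ref{le:cost} over these batches, and use~\eqref{eq:count} and $p(J)\le\OPT$.
\end{proof}

\subsection{The \BD Algorithm}\label{sec:bd}
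\BD optimizes over certain schedules for each batch.
We will see that \textsc{Pack} supplies one of the candidates, so that Lemma~\ref{le:cost} bounds the outcome of this optimization too.

We first restate the algorithm.
With $\beta=s+2\Delta$, it divides the jobs into
\[
J_3=\{j:\sigma_{j,B}<\beta\},\qquad
J_2=\{j:\sigma_{j,A}<\beta,\ p_{j,A}>\Delta\},\qquad
J_1=J\setminus(J_2\cup J_3).
\]
By the slack condition, the jobs of $J_3$ are strictly faster on $A$, and those of $J_2$ are strictly faster on $B$.
Let $C$ be the condition that $s_A+\Delta\le s$ and $s_A>c\Delta$.
If $C$ holds, put $J_{2,1}=J_2$.
Otherwise put $J_{2,1}=\{j\in J_2:c\,p_{j,B}>s_A\}$.
The four \emph{classes} are $J_1$, $J_{2,1}$, $J_{2,2}=J_2\setminus J_{2,1}$ and $J_3$.

In a \emph{tentative schedule}, setups take no time and each job $j$ runs within $[r_j,d_j-s]$.
A machine of type $\tau$ costs $c_\tau(s_\tau+\ell)$, where $\ell$ is the time from its first start to its last completion.
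We call a tentative machine \emph{special} if it has type $A$ and serves $J_{2,1}$.
The algorithm works as follows.

\begin{enumerate}
\item If $C$ fails, open a \emph{spare} machine of type $A$ at the release of each job of $J_{2,1}$.
Close it at the end of its setup unless Step~3 has claimed it by then.
\item At time $i\Delta$, compute for each class a tentative schedule for its jobs in $N_i$, under three restrictions: only special machines start jobs before $i\Delta$, class $J_{2,2}$ uses only type $B$, and class $J_3$ uses only type $A$.
Its cost must be within a constant factor $\alpha\ge1$ of the minimum under these restrictions.
\item Carry out the schedule of each tentative machine with a delay, and close the machine after its last job.
Use a machine opened at $i\Delta$ unless stated otherwise.
\begin{enumerate}
\item A non-special machine of type $\tau$ is delayed by $s_\tau$.
\item If $C$ holds or $s_A<\Delta$, a special machine is delayed by $s_A+\Delta$.
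\item Otherwise a special machine is delayed by $s_A$.
If its first tentative start is before $i\Delta$, it uses the spare of its first job.
\end{enumerate}
\end{enumerate}

An integer program is proposed for Step~2 in~\cite{MMMR}.
We use only the specification of this step, which exhaustive search meets with $\alpha=1$.
We take the first tentative start $t$ of every machine to be at most $i\Delta$.
A machine that begins later is shifted to $t=i\Delta$ at no cost, since all its jobs have been released by then.

The words ``or $s_A<\Delta$'' in~(b) are our repair.
Without them, a job with tentative start $(i-1)\Delta$ could be due to begin at $(i-1)\Delta+s_A<i\Delta$, before its schedule has been computed.

\begin{theorem}\label{th:bd}
Let $0<\eps\le1$.
On every instance of minimum slack $(1+\eps)s$, \BD as stated above meets all deadlines and pays $O(c/\eps)\cdot(\OPT+\rmax)$.
In particular, it is $O(c/\eps)$-competitive under~\eqref{eq:assumption}.
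\end{theorem}

\begin{proof}
\emph{Tentative schedules.}
Let $N\neq\emptyset$ be the part of a class that lies in $N_i$.
By Lemma~\ref{le:time}, running \textsc{Pack}$(N)$ from time $i\Delta$ gives a tentative schedule, and it obeys the first restriction.
If $N\subseteq J_{2,2}$, then $p_A(N)>\Delta$ and all jobs are faster on $B$, so only type $B$ is used.
If $N\subseteq J_3$, both steps of \textsc{Pack} use only type $A$.
Thus the schedule is a candidate in Step~2.
There are at most $4K$ such sets $N$.
By Lemmas~\ref{le:opt} and~\ref{le:cost} and by~\eqref{eq:count}, the total tentative cost $T$ satisfies
\[
T\le\frac{\alpha c}{\eps}\bigl(19\,\OPT+16\,\rmax\bigr).
\]

\emph{Feasibility.}
Every delay is at most $s$; in case~(b) this follows from $C$ or from $s_A+\Delta<2\Delta\le s$.
Hence all deadlines are met, provided that the machines are ready in time.
In case~(a) we have $t=i\Delta$, so the first job begins exactly when the setup ends.
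The same holds in case~(c) if $t=i\Delta$.
In case~(b) we have $(i-1)\Delta\le t\le i\Delta$, so the first job begins between $0$ and $\Delta$ time units after the setup ends.
In case~(c) with $t<i\Delta$, the spare of the first job $j$ is ready at $r_j+s_A\ge r_j+\Delta\ge i\Delta$, so it can still be claimed.
It then waits for $t-r_j\in[0,\Delta)$ time units.

\emph{Actual cost.}
As just seen, only special machines wait for their first job, and for at most $\Delta$.
They have $\ell>\Delta$ by the definition of $J_2$, so the wait at most doubles their cost.
The spare of a job $j$, if unclaimed, costs $s_A<c\,p_{j,B}=c\,p_j$.
The algorithm therefore pays at most $2T+c\,p(J)\le2T+c\,\OPT$.
\end{proof}

\section{Conclusion}
Under assumption~\eqref{eq:assumption} and for $1/s\le\eps\le1$, the best deterministic competitiveness for \PROBLEM, taken over all $s_A\le s_B$, is $\Theta(c/\eps)$.
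The lower bound is that of~\cite{MMMR}.
The upper bound follows from batching, choosing the faster type and counting volume.

Our algorithm may pay for a setup in every phase, even when distant deadlines would allow it to wait.
This is the source of the term $\rmax$ in Theorem~\ref{th:main}.
We have not settled whether an algorithm that postpones such jobs achieves the ratio $O(c/\eps)$ with no assumption on \OPT.

\begin{thebibliography}{9}

\bibitem{AJKL}
S.~F. Assmann, D.~S. Johnson, D.~J. Kleitman and J.~Y.-T. Leung.
On a dual version of the one-dimensional bin packing problem.
\emph{Journal of Algorithms} 5(4):502--525, 1984.

\bibitem{ABDJ}
Y.~Azar, N.~Ben-Aroya, N.~R. Devanur and N.~Jain.
Cloud scheduling with setup cost.
In \emph{Proc.\ SPAA}, pages 298--304, 2013.

\bibitem{Bid}
G.~A. Bidlingmaier.
Minimum-energy scheduling with wake-up costs: Online equivalence and offline complexity.
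arXiv:2612.08972, 2026.

\bibitem{CGKN}
J.~Chuzhoy, S.~Guha, S.~Khanna and J.~Naor.
Machine minimization for scheduling jobs with interval constraints.
In \emph{Proc.\ FOCS}, pages 81--90, 2004.

\bibitem{Maecker}
A.~M\"acker.
\emph{On Scheduling with Setup Times}.
Dissertation, Universit\"at Paderborn, 2019.

\bibitem{MMMR}
A.~M\"acker, M.~Malatyali, F.~Meyer auf der Heide and S.~Riechers.
Cost-efficient scheduling on machines from the cloud.
arXiv:1609.01184, 2016.
Also in \emph{Proc.\ COCOA}, pages 578--592, 2016, and \emph{Journal of Combinatorial Optimization} 36(4):1168--1194, 2018.

\bibitem{Saha}
B.~Saha.
Renting a cloud.
In \emph{Proc.\ FSTTCS}, LIPIcs 24, pages 437--448, 2013.

\bibitem{SYZ}
E.~Sun, Z.~Yang and Y.~Zhang.
Improved algorithms for online rent minimization problem under unit-size jobs.
arXiv:2306.17241, 2023.

\end{thebibliography}

\end{document}
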